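# Conformal Ambiguity Sets without a Likelihood: A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal ambiguity sets cover the unobserved outcome law of a future instance under exchangeability alone, but they can be very conservative. Empirical Bayes methods are sharper, but their validity rests on a likelihood. We determine the worst-case cost of giving up that likelihood. Suppose that a statistician who knows it can estimate the tail-risk curve of a latent expected cost to accuracy $\varepsilon\ge N^{-1/2}$, using $N$ instances with $r$ outcomes each. We construct a confidence band and an ambiguity set that are valid in finite samples whether or not the model holds. When it holds, they attain accuracy $C\varepsilon$ from about $N^4$ instances with $4r$ outcomes each. The constant $C$ is universal, and the model need not be identifiable. The exponent four cannot be lowered with any fixed number of outcomes. A second construction attains accuracy $C\sqrt\varepsilon$ from about $N^2$ instances with $2r+2$ outcomes, the fewest possible in general. In particular, every logarithmic deconvolution rate survives the removal of the likelihood.

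## 1 Introduction

A decision maker facing a new patient or a new operating day wants protection against the outcome law of that particular instance. This law is never observed, and it varies among instances with the same recorded context. Zhang and Zhu (2026) showed that it can nevertheless be covered. Their Conformal-DRO builds a set of laws that contains the next latent law with probability $1-\alpha$, and uses this set for distributionally robust optimization (DRO). The radius comes from Markov's inequality, and their experiments show the cost. At a nominal level of 80%, their multilevel sets cover about 94% of laws, and certify costs near 20 for decisions whose mean cost is below 5.

Empirical Bayes makes the opposite trade. If the latent laws belong to a known family, deconvolution estimates how their costs are distributed, and the radius can be set near its oracle value. The guarantee is lost when the family is wrong.

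How much of this accuracy can be kept without trusting the family? With one outcome per instance, very little can: the data look the same if every latent law is a point mass at its own outcome. Some replication is necessary. We show that a constant factor of replication is sufficient, for every model.

The proof treats a model-based estimator as an unverified computation. A linear deconvolution estimator assigns to each latent law a claimed value for a function of its cost. Outside the model, the claim may be arbitrary. Correct claims, however, satisfy quadratic identities, and replicates give unbiased estimates of the squared violations. We find a system of identities whose violations bound the error at every probability law. Approximate identities ordinarily amplify errors. Ours are arranged over dyadic scales so that the total loss is a constant factor.

The paper makes three contributions. (*i*) We calibrate the radius of a conformal ambiguity set from replicated outcomes, retaining finite-sample coverage under exchangeability. (*ii*) We prove that the distribution-free modulus of continuity $\Omega$ is controlled by the model-based modulus $\omega$:
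$$\Omega_{4r}(\tau^4)\le C\max\{\omega_r(\tau),\tau\}.$$
We turn this into a finite-sample guarantee for the radius and the robust value. (*iii*) We show that the fourth power is necessary. In a model with two laws per context, the rate is $n^{-1/2}$ with the likelihood and $n^{-1/8}$, up to a logarithm, without it.

**Related Work.** Zheng, Zhou and Zhu (2026), like Zhang and Zhu (2026), cover a latent law using one outcome per instance and a first-moment bound. Barber (2020) proved that, without repetition, distribution-free intervals for a conditional probability cannot in general shrink. Lee, Barber and Willett (2023) use replicates to control a second moment of conditional miscoverage. Ignatiadis and Wager (2022) give empirical Bayes confidence intervals under a known likelihood. With unrestricted latent laws, the worst-case Wasserstein error for the distribution of means is at least of order $1/k$ when each instance has $k$ outcomes (Tian, Kong and Valiant, 2017; Liu, 2027). We require validity in that worst case and accuracy on a model.

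The closest results concern exact identification. Hu and Schennach (2008) identify latent models within a class satisfying injectivity conditions. Vandermeulen and Scott (2019) prove that four outcomes determine a finite mixture of linearly independent laws. M. Newman (2026, Theorem 1.9) extends this to every $L^2$-complete mixture, against arbitrary competing mixing laws. The idea that fourth moments enforce multiplicative identities appears in that proof. These theorems give no rates, and they do not apply when identification fails. Our result concerns one latent cost rather than the whole mixing law, but it is quantitative and requires no completeness.

Several tools are borrowed. Lemma 2 is a version of the duality between moduli and linear estimators (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Polynomial majorants are classical in moment problems (Bertsimas and Popescu, 2005). Geometric scales were used to approximate $|x|$ by D. J. Newman (1964). Our lower bounds use standard moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020).

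## 2 Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. An instance has a latent state $\xi=(x,Q)\in\Xi=\mathcal X\times\mathcal P(\mathcal Y)$. Its *record* of length $k$ is $W=(x,Y_1,\dots,Y_k)$, with law $P^k_\xi=\delta_x\otimes Q^{\otimes k}$. For a mixing law $\Pi$ on $\Xi$, put $P^k_\Pi=\int P^k_\xi\,\Pi(d\xi)$. We write $Pf=\int f\,dP$ and omit $k$ when it is clear. The letter $C$ denotes absolute constants, which may change between occurrences.

Fix a measurable penalty $g:\mathcal X\times\mathcal Y\to[0,1]$, possibly learned from independent data. It defines a score and a family of ambiguity sets,
$$s(\xi)=\int g(x,y)\,Q(dy),\qquad \mathfrak U_t(x)=\{Q:s(x,Q)\le t\}.$$
Taking $g$ to be a rescaled conformal shell penalty gives the geometry of Zhang and Zhu. Taking $g(x,y)=c(z(x),y)$ makes $s$ the latent expected cost of a policy $z$. An oracle who knows $\Pi$ would use the radius
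$$q_\alpha(\Pi)=\min\{t\in[0,1]:\Pi(s>t)\le\alpha\}.$$

We measure accuracy through the *stop-loss curve* and its uniform distance,
$$L_\Pi(t)=\int(s-t)_+\,d\Pi,\qquad \mathsf d(\Pi,\Pi')=\sup_{t\in[0,1]}|L_\Pi(t)-L_{\Pi'}(t)|.$$
The curve determines the conditional value-at-risk of $s$, which is $\min_t\{t+L_\Pi(t)/\alpha\}$. It also controls the radius, since for $t'<t$,
$$\Pi(s>t)\le\frac{L_\Pi(t')-L_\Pi(t)}{t-t'}\le\Pi(s>t').\tag{1}$$
The distance $\mathsf d$ is at most the Wasserstein distance $W_1$ between the laws of $s$.

Fix $r\ge1$. A *model* is a nonempty convex set $\mathcal M$ of mixing laws that is closed under conditioning on events of positive probability, and whose record laws $P^r_\Pi$ are dominated by one $\sigma$-finite measure. The standard example is the set of all mixtures over a dominated family $\{Q_{x,\theta}\}$ in which the context has a density. A statement holds *on the model* if it holds $\Pi$-almost everywhere for every $\Pi\in\mathcal M$.

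The model *admits accuracy $\varepsilon$ from $N$ records* if, for each $t$, some estimator based on $N$ i.i.d. records of length $r$ is within $\varepsilon$ of $L_\Pi(t)$ with probability at least $3/4$, for all $\Pi\in\mathcal M$. This estimator may rely on the model in any way.

Finally, let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and define
$$\begin{aligned}
\omega_k(\tau)&=\sup\{\mathsf d(\Pi,\Pi'):\Pi,\Pi'\in\mathcal M,\ \mathsf H(P^k_\Pi,P^k_{\Pi'})\le\tau\},\\
\Omega_k(\tau)&=\sup\{\mathsf d(\Pi,\Pi'):\Pi\in\mathcal M,\ \Pi'\text{ arbitrary},\ \mathsf H(P^k_\Pi,P^k_{\Pi'})\le\tau\}.
\end{aligned}$$
The first modulus governs inference that trusts the model. The second governs inference that must remain valid outside it. Clearly $\omega_k\le\Omega_k$, and our aim is a converse.

## 3 Valid Ambiguity Set Construction

### 3.1 Preliminaries: Brackets

Coverage uses only the following assumption.

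**Assumption 1 (Exchangeability).** The states $\xi_i=(X_i,Q_i)$, $i\le n+1$, are exchangeable. Given these states, the records $W_1,\dots,W_n$ are independent with laws $P^k_{\xi_i}$.

A *kernel of order $k$* is a bounded measurable function on $\mathcal X\times\mathcal Y^k$. A *bracket at $t$* is a pair of kernels $(F^-,F^+)$ such that
$$P_\xi F^-\le(s(\xi)-t)_+\le P_\xi F^+\qquad\text{for every }\xi\in\Xi.\tag{2}$$
Its *width* at $\xi$ is $P_\xi(F^+-F^-)$. Condition (2) involves no model. A model will be used only to make the width small.

### 3.2 Calibrated Radius

Choose $\delta\in(0,\alpha)$, a finite grid $T\subset[0,1]$, and a bracket $(F_t^-,F_t^+)$ at each $t\in T$. Take $B>0$ with $B\ge2\max_{t,\pm}\|F_t^\pm\|_\infty$, and put $\lambda=\log(2|T|/\delta)$. Define
$$\widehat L^\pm(t)=\frac1n\sum_{i=1}^n\Big[F_t^\pm(W_i)\pm\frac{F_t^\pm(W_i)^2}{B}\Big]\pm\frac{B\lambda}{n}.$$
Let $\alpha_n=\alpha-\delta-1/n$. Following (1), we *accept* $t\in T$ if some $t'<t$ in $T$ satisfies
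$$\widehat L^+(t')-\widehat L^-(t)\le\alpha_n(t-t').$$
The radius $\widehat t$ is the smallest accepted point, or $1$ if there is none.

**Theorem 1 (Finite-sample coverage).** *Suppose Assumption 1 holds, and the choices above are made independently of the $n+1$ instances. Then*
$$\mathbb P\{Q_{n+1}\in\mathfrak U_{\widehat t}(X_{n+1})\}\ge1-\alpha.$$
*If the states are i.i.d. from any $\Pi$, then also $\widehat L^-\le L_\Pi\le\widehat L^+$ on $T$ with probability at least $1-\delta$.*

Appendix A gives the proof.

## 4 The Price of Dropping the Likelihood

We first show that every model has narrow brackets. We then bound the resulting radius and robust value, and finally prove lower bounds.

### 4.1 The Fourth-Power Law

For a kernel $F$, let $\|F\|_{(1)}$ be the least $a\ge0$ such that $P_\xi F^2\le a^2$ on the model. Let $\|F\|_{(2)}=\|F\|_\infty$.

**Theorem 2 (Fourth-power law).** *Let $\mathcal M$ be any model, let $\tau\in(0,1]$, and let $\varepsilon\ge\max\{\omega_r(\tau),\tau\}$. Let $(k,\gamma,\sigma)$ be either*
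$$\text{(a) }\ (4r,\ \varepsilon,\ \tau^4)\qquad\text{or}\qquad\text{(b) }\ (2r+2,\ \sqrt\varepsilon,\ \tau^2).$$
*At every $t\in[0,1]$ there is a bracket of order $k$ whose width on the model is at most $C\gamma$, and which satisfies*
$$\|F^\pm\|_{(j)}\le C\gamma\,\sigma^{-j},\qquad j=1,2.\tag{3}$$
*Consequently,*
$$\Omega_{4r}(\tau^4)\le C\max\{\omega_r(\tau),\tau\},\qquad \Omega_{2r+2}(\tau^2)\le C\max\{\omega_r(\tau),\tau\}^{1/2}.\tag{4}$$

The proof is in Appendix B. For part (a), we approximate $s-t$ by a difference $A_+-A_-$ of two sums of squares, with one square for each dyadic distance from $t$. An error in a square whose target is zero contributes only at second order, so errors do not accumulate across scales. Further identities then force $A_+$ and $A_-$ not to be large together, which makes $A_+$ close to $(s-t)_+$ at every law.

The theorem has content even without sampling noise. Letting $\tau\downarrow0$ gives
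$$\Omega_{4r}(0)\le C\,\omega_r(0+).$$
If $r$ outcomes locate the curve only approximately within the model, then $4r$ outcomes locate it almost as well among all mixing laws.

### 4.2 Finite-Sample Radius and Risk Certificate

**Theorem 3 (Transfer of accuracy).** *Suppose $\mathcal M$ admits accuracy $\varepsilon\ge N^{-1/2}$ from $N$ records of length $r$. Suppose that either*

*(a) $k=4r$, $\gamma=\varepsilon$ and $n\ge CN^4\log(2N/\delta)$, or*

*(b) $k=2r+2$, $\gamma=\sqrt\varepsilon$ and $n\ge CN^2\log(2N/\delta)$.*

*Take $T=\{0,1/N,\dots,1\}$. The brackets and $B$ can be chosen so that, under i.i.d. sampling from any $\Pi\in\mathcal M$, the following hold together with probability at least $1-\delta$:*
$$\widehat L^+\le L_\Pi+C\gamma\quad\text{and}\quad\widehat L^-\ge L_\Pi-C\gamma\quad\text{on }T,\tag{5}$$
$$\widehat t\le q_{\alpha_n-\eta}(\Pi)+C\gamma/\eta\quad\text{for all }\eta\in(0,\alpha_n].\tag{6}$$

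By (1), the bound (6) is what a model-based estimate of the curve with error of order $\gamma$ would give. Here it comes with the coverage of Theorem 1, which holds even if the model is false.

For a cost $c\ge0$, define the robust value at radius $t$ by
$$V_t(x)=\inf_{z\in\mathcal Z(x)}\ \sup_{Q\in\mathfrak U_t(x)}\int c(z,y)\,Q(dy).$$
Assume that a measurable decision $\widehat z(x)$ attains $V_{\widehat t}(x)$. Assume also that each $g(x,\cdot)$ vanishes somewhere, as a shell penalty does on its innermost region.

**Corollary 1 (Decision certificate).** *Under the conditions of Theorem 1,*
$$\mathbb P\Big\{\int c(\widehat z(X_{n+1}),y)\,Q_{n+1}(dy)\le V_{\widehat t}(X_{n+1})\Big\}\ge1-\alpha.$$
*On the event (6), if $q=q_{\alpha_n-\eta}(\Pi)>0$, then $V_{\widehat t}(x)\le\big(1+C\gamma/(\eta q)\big)V_q(x)$ for every $x$.*

Only the radius has changed, so for a shell penalty the worst-case expectation is still the finite linear program of Zhang and Zhu.

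The brackets in Theorem 3 are designed from the model. They can instead be learned from an estimate of the observable record law.

**Proposition 1 (Learning the brackets).** *In Theorem 3, let $\widehat P$ be a probability law computed from independent tuning data, and condition on those data. Among brackets bounded by $B/2$, choose each $F_t^\pm$ to minimize $\widehat P(\pm F+4F^2/B)$ to within $\gamma$. If $\mathrm{TV}(\widehat P,P_\Pi^k)$ is at most $N^{-4}$ in case (a), or $N^{-2}$ in case (b), then (5) and (6) hold with a larger absolute constant.*

This procedure uses $r$, $N$ and $\varepsilon$, and nothing else about the model. Its coverage does not depend on the quality of $\widehat P$. Appendix C proves the three results of this subsection.

### 4.3 Sharpness

**Theorem 4 (Lower bounds).**

*(a) There is a model with two laws per context that has $\omega_1(\tau)\le2\tau$ and admits accuracy $2N^{-1/2}$ from $N$ records of length one, and for which the following hold for every $k$, with some $c_k>0$. First,*
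$$\Omega_k(\sigma)\ge c_k\,\sigma^{1/4}\qquad\text{for all }\sigma\in(0,1].$$
*Second, let $\alpha\le1/8$, and let $\widetilde t$ be any radius, possibly randomized, computed from $n$ records of length $k$. If it has coverage $1-\alpha$ under every i.i.d. mixing law, then for some $\Pi\in\mathcal M$,*
$$\mathbb P\{\widetilde t\ge q_0(\Pi)+c_k\,n^{-1/8}\}\ge1/4.$$

*(b) For every $r$, there is a model with $\omega_r(\tau)\le C_r\tau$ and $\Omega_{2r+1}(0)>0$.*

Appendix D contains the proof. Part (a) shows that both inequalities in (4) are attained up to constants by a single model. Since $q_0\ge q_\beta$ for all $\beta$, it also matches (6) for fixed $\eta$, up to a logarithm. It applies to ambiguity sets of any shape, by taking $\widetilde t$ to be the supremum of the score over the set.

Part (b) is a classical example; the case $r=1$ is Remark 1.11 of M. Newman (2026). It shows that the order $2r+2$ cannot be reduced. For $r=1$, both constructions use this minimal order.

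## 5 Examples

Fix $\delta$ and take $N$ of order $(n/\log n)^{1/4}$ in Theorem 3(a). Each row below converts an upper bound with one outcome and a known likelihood into an upper bound with four outcomes and distribution-free validity. Constants are omitted.

| Model | Accuracy with the likelihood | Distribution-free accuracy $\gamma$ |
|---|---|---|
| Two laws per context | $N^{-1/2}$ | $(\log n/n)^{1/8}$ |
| Gaussian location, bounded means | $\log\log N/\log N$ | $\log\log n/\log n$ |
| Poisson, bounded means | $\log\log N/\log N$ | $\log\log n/\log n$ |
| Binomial$(m,\theta)$ with $g(y)=y/m$ | $1/m$ for large $N$ | $1/m$ for large $n$ |

The first row is verified in Appendix D and includes the newsvendor experiments of Zhang and Zhu. The other entries of the middle column are the $W_1$ rates for the mixing distribution proved by Wu and Yang (2020), Miao et al. (2024), and Tian, Kong and Valiant (2017), respectively. They bound the error in $\mathsf d$ because $s$ is Lipschitz in the parameter. In the Gaussian and Poisson rows this holds for every measurable $g$ with values in $[0,1]$, since those families are Lipschitz in total variation.

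No property of these families is used beyond the known rate. The binomial model is not even identifiable, so results based on completeness do not cover it.

## 6 Conclusion

For the stop-loss curve of a latent cost, a likelihood assumption can be exchanged for four times as many outcomes per instance and, up to a logarithm, the fourth power of the number of instances. Accuracy changes by only a constant factor, and the exponent is optimal over models.

Particular models may allow a smaller exponent, and smooth mixing laws may allow a better radius than (6). We have not optimized constants, and we do not claim that the minimization in Proposition 1 is computationally efficient. We leave open whether the first inequality in (4) holds with $W_1$ in place of $\mathsf d$, and whether it holds with $2r+2$ outcomes when $r\ge2$.

# Supplementary Materials

## A Proof of Theorem 1

We use an exponential bound in the style of Catoni (2012).

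**Lemma 1.** *Let $W_1,\dots,W_n$ be independent, let $|F|\le B/2$, and let $\bar G$ be the average of $F(W_i)+F(W_i)^2/B$. With probability at least $1-e^{-\lambda}$,*
$$\frac1n\sum_i\mathbb EF(W_i)\le\bar G+B\lambda/n.\tag{7}$$
*If the $W_i$ have a common law $P$, then with probability at least $1-e^{-\lambda}$,*
$$\bar G\le PF+4PF^2/B+B\lambda/n.\tag{8}$$

*Proof.* Put $v=F(W_i)/B$, so that $|v|\le1/2$. On this range $e^{-v-v^2}\le1-v$. Hence $\mathbb E\,e^{\mathbb Ev-v-v^2}\le e^{\mathbb Ev}(1-\mathbb Ev)\le1$. Also $e^a\le1+a+a^2$ for $a\le1$, so $e^{v+v^2}\le1+v+4v^2$ and $\mathbb E\,e^{v+v^2}\le e^{\mathbb Ev+4\mathbb Ev^2}$. Multiply each bound over $i$ and apply Markov's inequality. ∎

Write $s_i=s(\xi_i)$ and $L_n(t)=n^{-1}\sum_{i\le n}(s_i-t)_+$. Condition on the states and apply (7) to each $F_t^+$ and each $-F_t^-$. By (2) and a union bound, the event
$$E=\{\widehat L^-\le L_n\le\widehat L^+\text{ on }T\}$$
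has probability at least $1-\delta$.

Suppose that $E$ occurs and $s_{n+1}>\widehat t$. Then $\widehat t<1$, so $\widehat t$ was accepted. Applying (1) to the empirical law of the first $n$ states gives $\#\{i\le n:s_i>\widehat t\}\le n\alpha_n$. Therefore
$$\#\{i\le n+1:s_i\ge s_{n+1}\}\le n\alpha_n+1=n(\alpha-\delta).$$
For any $m\ge0$, at most $m$ indices $j$ satisfy $\#\{i:s_i\ge s_j\}\le m$. By exchangeability, the displayed event has probability at most $\alpha-\delta$. This is the conformal rank argument of Vovk, Gammerman and Shafer (2005). Adding $\mathbb P(E^c)$ proves coverage.

For i.i.d. states, apply (7) without conditioning to obtain the band for $L_\Pi$. ∎

## B Proof of Theorem 2

If $\varepsilon>1$, the constant bracket $(0,1)$ suffices. Assume $\tau\le\varepsilon\le1$.

**Step 1: Linear estimators on the model.** For $\phi\in C^2[0,1]$, let
$$\|\phi\|_*=|\phi(0)|+|\phi'(0)|+\int_0^1|\phi''|.$$

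**Lemma 2.** *There is a kernel $f$ of order $r$ such that $|P_\xi f-\phi(s(\xi))|\le\varepsilon\|\phi\|_*$ on the model, and $\|f\|_{(j)}\le5\varepsilon\tau^{-j}\|\phi\|_*$ for $j=1,2$.*

*Proof.* By scaling, take $\|\phi\|_*=1$, and put $\psi=\phi\circ s$. Taylor's formula reads
$$\phi(s)=\phi(0)+\phi'(0)s+\int_0^1\phi''(t)(s-t)_+\,dt.$$
Thus $|\psi|\le1$ and $|(\Pi_1-\Pi_0)\psi|\le\mathsf d(\Pi_0,\Pi_1)$.

Let $\mu$ dominate the model. For $\Pi_0,\Pi_1\in\mathcal M$, let $P_0,P_1$ be the record laws of length $r$, with densities $p_0,p_1$. With $0/0=0$, set
$$\Delta=\int\frac{(p_1-p_0)^2}{p_0+p_1}\,d\mu\ \ge\ \mathsf H^2(P_0,P_1).$$
If $\Delta\le\tau^2$, then $(\Pi_1-\Pi_0)\psi\le\varepsilon$. Otherwise, replace $\Pi_1$ by $\Pi_0+(\tau^2/\Delta)(\Pi_1-\Pi_0)\in\mathcal M$. Since $\Delta$ is convex in $p_1$, the new pair has divergence at most $\tau^2$, and so the original pair satisfies $(\Pi_1-\Pi_0)\psi\le\varepsilon\Delta/\tau^2$. In both cases, with $K=2\varepsilon/\tau^2$,
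$$(\Pi_1-\Pi_0)\psi\le\varepsilon+K\Delta/2.\tag{9}$$

For $f\in L^\infty(\mu)$ with $|f|\le K$, define
$$J(f;\Pi_0,\Pi_1)=(\Pi_1-\Pi_0)\psi-(P_1-P_0)f+\frac{(P_0+P_1)f^2}{2K}.$$
The choice $f=K(p_1-p_0)/(p_0+p_1)$ gives $J=(\Pi_1-\Pi_0)\psi-K\Delta/2$, which is at most $\varepsilon$ by (9).

The ball $\{|f|\le K\}$ is convex and weak-* compact. The function $J$ is affine in $(\Pi_0,\Pi_1)$. It is convex and weak-* lower semicontinuous in $f$, because $Pf^2=\sup_hP(2fh-h^2)$, where $h$ ranges over bounded functions. Under these conditions the minimax theorem of Fan (1953) gives $\min_f\sup J=\sup\min_fJ$. Hence a single $f$ satisfies $J\le\varepsilon$ for all pairs. Choose a measurable version bounded by $K$ everywhere.

Taking $\Pi_0=\Pi_1$ gives $P_\Pi f^2\le2\varepsilon^2/\tau^2$ for all $\Pi\in\mathcal M$. Dropping the quadratic term shows that $\Pi\psi-P_\Pi f$ varies by at most $\varepsilon$ over $\mathcal M$. Let $b$ be one of its values. Then
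$$|b|\le1+\sqrt2\,\varepsilon/\tau\le3\varepsilon/\tau,\qquad|\Pi\psi-P_\Pi(f+b)|\le\varepsilon\quad\text{for all }\Pi\in\mathcal M.$$
The bounds on the bias and second moment also hold for $\Pi$-almost every $\xi$. Otherwise, conditioning $\Pi$ on a set where one of the one-sided bounds fails would give a member of $\mathcal M$ that violates it. The kernel $f+b$ has the required properties. ∎

**Step 2: Polynomials and their size.** Call $\xi\mapsto P_\xi F$ a *polynomial of degree $k$* when $F$ is a kernel of order $k$. Two polynomials are multiplied by evaluating their kernels on disjoint blocks of outcomes. Degrees add, and both norms $\|\cdot\|_{(j)}$ are submultiplicative, because the blocks are independent given $\xi$. Unused outcomes may be ignored.

Fix $j\in\{1,2\}$ and put $M=\tau^{-j}$. The *size* of a polynomial is the $\|\cdot\|_{(j)}$ norm of the kernel built in this way. The kernels will not depend on $j$, so one calculation covers both norms. Note that $\varepsilon M\ge1$.

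Put $u=s-t\in[-1,1]$. It is a polynomial of degree one and size at most one. Suppose that $\Psi\in C^2(\mathbb R)$ has $\Psi$ and $\Psi'$ bounded and $\Psi''$ integrable. For $\ell>0$, Lemma 2 gives a polynomial of degree $r$ that approximates $\Psi(\pm u/\ell)$ with
$$\text{error on the model}\le C_\Psi(1+1/\ell)\,\varepsilon,\qquad\text{size}\le C_\Psi(1+1/\ell)\,\varepsilon M.\tag{10}$$
Only five fixed functions $\Psi$ are used below, so these constants are absolute.

**Step 3: An inequality for arbitrary real numbers.** Let $\ell_i=2^i\varepsilon$, and let $I\ge0$ be the least index with $\ell_I\ge1$. Thus $\ell_I\le2$. Given reals $a_i^\pm,b_i^\pm,e_i^\pm$ for $0\le i\le I$, set $e_{I+1}^\pm=0$ and define
$$R_i=(e_i^+e_i^-)^2+\sum_\pm\Big[\big(a_i^\pm(1-e_i^\pm)\big)^2+\big((a_i^\pm)^2+(b_i^\pm)^2-5\big)^2+\big(e_{i+1}^\pm(1-e_i^\pm)\big)^2\Big],$$
$$A_\pm=\sum_{i=0}^I\ell_i(a_i^\pm)^2,\qquad S=\sum_{i=0}^I\ell_iR_i,\qquad\rho=u-A_++A_-.$$

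**Lemma 3.** *For all real values of these variables and of $u$,*
$$|u_+-A_+|\le\varepsilon+\rho^2/\varepsilon+196\,S.$$

*Proof.* We have $(A_+-A_-)_+=A_+-\min(A_+,A_-)$, and so
$$|u_+-A_+|\le|\rho|+\min(A_+,A_-).$$
Since $|\rho|\le\varepsilon+\rho^2/\varepsilon$, it remains to show that $\min(A_+,A_-)\le196S$.

Let $i_\pm$ be the largest index with $e_i^\pm\ge1/2$. If there is none, put $i_\pm=-\infty$ and $\ell_{-\infty}=0$. The claim is symmetric in the two signs, so assume $i_-\le i_+$.

For $i>i_-$ we have $1-e_i^->1/2$, and hence $(a_i^-)^2\le4R_i$. For $i\le i_-$ we have $(a_i^-)^2\le5+\sqrt{R_i}\le6+R_i$. Since $\sum_{i\le i_-}\ell_i\le2\ell_{i_-}$, it follows that
$$A_-\le12\,\ell_{i_-}+4S.$$
This proves the claim if $i_-=-\infty$. Otherwise there are two cases.

- If $e^+_{i_-}\ge1/2$, then $e^+_{i_-}e^-_{i_-}\ge1/4$, so $R_{i_-}\ge1/16$.
- If $e^+_{i_-}<1/2$, then some $i$ with $i_-\le i<i_+$ has $e_i^+<1/2\le e_{i+1}^+$, so $R_i\ge1/16$.

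In either case $\ell_{i_-}\le16S$, which gives $A_-\le196S$. ∎

**Step 4: The bracket in case (a).** Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$\chi(v)=\sin\!\big(\tfrac\pi2\kappa(v/2)\big)\cos\!\big(\tfrac\pi2\kappa(v/4)\big),\qquad\beta(v)=\sqrt{v_+}\,\chi(v),\qquad\bar\beta=\sqrt{5-\beta^2}.$$
The function $\chi$ vanishes outside $(1,4)$, and $\sum_{i\in\mathbb Z}\chi(2^{-i}v)^2=1$ for $v>0$. Thus $\beta^2\le4$, and both $\beta$ and $\bar\beta$ are smooth. For $|u|\le1$,
$$\Big|\sum_{i=0}^I\ell_i\,\beta(\pm u/\ell_i)^2-(\pm u)_+\Big|\le2\varepsilon.\tag{11}$$
Indeed, the sum lies between $0$ and $(\pm u)_+$, and it equals $\pm u$ when $\pm u\ge2\varepsilon$. We also have the exact identities
$$\kappa(v)\kappa(-v)=0,\quad\beta(v)(1-\kappa(v))=0,\quad\beta^2+\bar\beta^2=5,\quad\kappa(v/2)(1-\kappa(v))=0.\tag{12}$$

Let $a_i^\pm$, $b_i^\pm$ and $e_i^\pm$ be the polynomials from (10) that approximate $\beta(\pm u/\ell_i)$, $\bar\beta(\pm u/\ell_i)$ and $\kappa(\pm u/\ell_i)$. Since $\ell_i\le2$, their errors on the model are at most $C2^{-i}$, and their sizes are at most $C2^{-i}M$. Define
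$$p^\pm=A_+\pm\big(\varepsilon+\rho^2/\varepsilon+196S\big).$$
These polynomials have degree $4r$. By Lemma 3, $p^-\le u_+\le p^+$ on all of $\Xi$, so their kernels form a bracket.

*Width.* On the model, (11) gives
$$|A_\pm-(\pm u)_+|\le2\varepsilon+C\sum_i\ell_i\big(2^{-i}\beta(\pm u/\ell_i)+4^{-i}\big)\le C\varepsilon,$$
because at most two of the values $\beta(\pm u/\ell_i)$ are nonzero. Hence $|\rho|\le C\varepsilon$.

Each expression squared in $R_i$ is a quadratic that vanishes at the target values, by (12). On the model its arguments are bounded by $C$ and lie within $C2^{-i}$ of their targets. Thus $R_i\le C4^{-i}$ and $S\le C\varepsilon\sum_i2^{-i}$. The width is therefore at most $C\varepsilon$.

*Size.* The size of $A_\pm$ is at most $C\sum_i\ell_i4^{-i}M^2\le C\varepsilon M^2$. The same bound holds for $\rho$, since $\varepsilon M^2\ge1$. So $\rho^2/\varepsilon$ has size at most $C\varepsilon M^4$.

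Next, $2^{-i}M\ge\varepsilon M/2\ge1/2$ for $i\le I$. Hence $R_i$ has size at most $C(2^{-i}M)^4$, and $S$ has size at most $C\varepsilon M^4$. As $M^4=\sigma^{-j}$, this proves (3).

**Step 5: The bracket in case (b).** Write $\zeta=u/\ell$. Direct integration gives
$$u_+=\frac u2+\frac1\pi\int_0^\infty\Big(1-\frac1{1+\zeta^2}\Big)d\ell.$$
With $\gamma=\sqrt\varepsilon$, the ranges $\ell<\gamma$ and $\ell>1/\gamma$ together contribute between $0$ and $\gamma$. For real $v$ and $w$, put
$$\underline m=2v-(1+\zeta^2)v^2,\qquad\overline m=(1-\zeta w)^2+w^2.$$
Completing squares yields
$$\frac1{1+\zeta^2}-\underline m=(1+\zeta^2)\Big(v-\frac1{1+\zeta^2}\Big)^2,\qquad\overline m-\frac1{1+\zeta^2}=(1+\zeta^2)\Big(w-\frac\zeta{1+\zeta^2}\Big)^2.\tag{13}$$

For $\ell\in[\gamma,1/\gamma]$, let $v$ and $w$ be polynomials from (10) that approximate $1/(1+\zeta^2)$ and $\zeta/(1+\zeta^2)$. The targets are uniformly continuous in $(u,\ell)$. After enlarging the constant in (10), we may therefore take $v$ and $w$ constant in $\ell$ on each cell of a finite partition into intervals, which ensures measurability. Set
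$$p^-=\frac u2+\frac1\pi\int_\gamma^{1/\gamma}(1-\overline m)\,d\ell,\qquad p^+=\gamma+\frac u2+\frac1\pi\int_\gamma^{1/\gamma}(1-\underline m)\,d\ell.$$
These polynomials have degree $2r+2$, and (13) gives $p^-\le u_+\le p^+$ on all of $\Xi$.

We have $\int_\gamma^{1/\gamma}(1+1/\ell)^4\,d\ell\le C\gamma^{-3}$. By (10) and (13), the width on the model is at most $\gamma+C\varepsilon^2\gamma^{-3}\le C\gamma$. Each integrand has size at most $C(1+1/\ell)^4(\varepsilon M)^2$. Hence $p^\pm$ has size at most $C\varepsilon^2M^2\gamma^{-3}=C\gamma M^2$. As $M^2=\sigma^{-j}$, this proves (3).

**Step 6: The moduli.** Let $\Pi\in\mathcal M$, let $\Pi'$ be arbitrary, and suppose their record laws $P,P'$ of length $k$ satisfy $\mathsf H(P,P')\le\sigma$. Their densities with respect to $P+P'$ obey
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2.$$
By the Cauchy–Schwarz inequality and (3),
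$$|P'F^\pm-PF^\pm|\le2\sigma\|F^\pm\|_{(1)}+\sigma^2\|F^\pm\|_{(2)}\le C\gamma.$$
By (2), $P'F^-\le L_{\Pi'}(t)\le P'F^+$. By the width bound, both $PF^-$ and $PF^+$ lie within $C\gamma$ of $L_\Pi(t)$. Thus $|L_{\Pi'}(t)-L_\Pi(t)|\le C\gamma$ for every $t$, which gives (4). ∎

## C Proofs of Theorem 3, Corollary 1 and Proposition 1

**Theorem 3.** Put $\tau=1/(3\sqrt N)$. If two members of $\mathcal M$ have record laws of length $r$ within Hellinger distance $\tau$, their $N$-fold products are within total variation $\sqrt N\tau=1/3$. If their values of $L(t)$ differed by more than $2\varepsilon$, the assumed estimator would force this total variation to be at least $1/2$. Hence $\omega_r(\tau)\le2\varepsilon$.

Apply Theorem 2 with $2\varepsilon$ in place of $\varepsilon$. Take $B=C\gamma\sigma^{-2}$, with $C$ large enough that $B\ge2\|F_t^\pm\|_\infty$. For $\Pi\in\mathcal M$, the width bound and (3) give
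$$P_\Pi\big(\pm F_t^\pm+4(F_t^\pm)^2/B\big)\le\pm L_\Pi(t)+C\gamma.\tag{14}$$
Now $\sigma^{-2}$ is a constant multiple of $N^4$ in case (a), and of $N^2$ in case (b). The condition on $n$ therefore gives $B\lambda/n\le C\gamma$. Applying (8) to the $2|T|$ kernels $\pm F_t^\pm$ proves (5) with probability at least $1-\delta$. Call its constant $C_1$.

On this event, let $t'$ be the first grid point that is at least $q_{\alpha_n-\eta}(\Pi)$. Let $t$ be the first grid point that is at least $t'+2C_1\gamma/\eta$. If no such $t$ exists, (6) follows from $\widehat t\le1$ and $1/N\le\gamma$. Otherwise, (1) and (5) give
$$\widehat L^+(t')-\widehat L^-(t)\le(\alpha_n-\eta)(t-t')+2C_1\gamma\le\alpha_n(t-t').$$
So $t$ is accepted, and $\widehat t\le q_{\alpha_n-\eta}(\Pi)+2/N+2C_1\gamma/\eta$. This proves (6). ∎

**Corollary 1.** The certificate holds whenever $Q_{n+1}\in\mathfrak U_{\widehat t}(X_{n+1})$, so the first claim follows from Theorem 1.

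For the second, take $t\ge q$ and a point $y_0$ with $g(x,y_0)=0$. If $Q\in\mathfrak U_t(x)$, then $(q/t)Q+(1-q/t)\delta_{y_0}\in\mathfrak U_q(x)$. Since $c\ge0$, this gives $V_t(x)\le(t/q)V_q(x)$. Use (6) and the monotonicity of $V_t$ in $t$. ∎

**Proposition 1.** For $|F|\le B/2$, the integrand $\pm F+4F^2/B$ is bounded in absolute value by $3B/2$. Replacing $\widehat P$ by $P_\Pi$ thus changes the objective by at most $3B\,\mathrm{TV}(\widehat P,P_\Pi)\le C\gamma$. The brackets of Theorem 2 are feasible, so the selected brackets also satisfy (14), with a larger constant. The rest of the proof of Theorem 3 uses only (14) and the bound $|F_t^\pm|\le B/2$. ∎

## D Proof of Theorem 4

**Two laws per context.** Suppose that each context $x$ permits two laws, with measurable scores $s_0(x)\le s_1(x)$. Let $b(x)\in[0,1]$ be the slope of the chord of $(\cdot-t)_+$ between these scores, with $b(x)=0$ if they coincide. The kernel
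$$f(x,y)=(s_0(x)-t)_++b(x)\big(g(x,y)-s_0(x)\big)$$
satisfies $|f|\le1$, and $P_\xi f=(s-t)_+$ on the model. Since total variation is at most $\mathsf H$, we obtain $\omega_1(\tau)\le2\tau$. By Chebyshev's inequality, the sample mean of $f$ has accuracy $2N^{-1/2}$.

**Part (a).** Let $\mathcal X=\{2^{-j}:j\ge3\}$, $\mathcal Y=\{0,1\}$ and $g(x,y)=y$. The model permits the two laws Bernoulli$(1/2\pm x)$ at context $x$.

Fix $x$. Under both mixing laws below, the context equals $x$ and $Q$ is Bernoulli$(1/2+U)$.

- Under $\Pi\in\mathcal M$, $U=\pm x$ with probability $1/2$ each.
- Under $\Pi'$, $U=\pm\sqrt2\,x$ with probability $1/4$ each, and $U=0$ otherwise.

The first three moments of $U$ agree, and every higher moment differs by at most $4x^4$. Given $U$, the probability of a binary string of length $k$ is a polynomial in $U$ whose coefficients have absolute sum at most $(3/2)^k$. The probabilities of the string under the two mixing laws therefore differ by at most $4(3/2)^kx^4$. Under $\Pi$, every string has probability at least $4^{-k}$. Bounding $\mathsf H^2$ by the chi-squared divergence gives
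$$\mathsf H(P^k_\Pi,P^k_{\Pi'})\le C_kx^4.$$
Evaluating the curves at $t=1/2+x$ gives $\mathsf d(\Pi,\Pi')\ge(\sqrt2-1)x/4$. Choosing the largest $x\in\mathcal X$ with $C_kx^4\le\sigma$ proves $\Omega_k(\sigma)\ge c_k\sigma^{1/4}$.

For the radius, make this choice with $\sigma=1/(4\sqrt n)$. The two laws of the calibration sample are then within total variation $1/4$. Under $\Pi'$, the next score equals $1/2+\sqrt2\,x$ with probability $1/4$, independently of $\widetilde t$. Coverage forces
$$\mathbb P_{\Pi'}\{\widetilde t<1/2+\sqrt2\,x\}\le4\alpha\le1/2.$$
Hence $\mathbb P_\Pi\{\widetilde t\ge1/2+\sqrt2\,x\}\ge1/4$. The claim follows because $q_0(\Pi)=1/2+x$ and $x\ge c_kn^{-1/8}$.

**Part (b).** Take a single context, Bernoulli outcomes and $g(y)=y$. Let the model permit as success probabilities the $r+1$ nodes of Gaussian quadrature for the uniform law on $[0,1]$.

On these nodes, $(\theta-t)_+$ agrees with a polynomial of degree $r$ whose coefficients are bounded uniformly in $t$. Since $Y_1\cdots Y_j$ has mean $\theta^j$, this polynomial has a kernel of order $r$ that is bounded uniformly in $t$. Therefore $\omega_r(\tau)\le C_r\tau$.

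Let $\Pi$ place the quadrature weights on the nodes, and let $\Pi'$ be uniform. Their moments agree through degree $2r+1$, so $P^{2r+1}_\Pi=P^{2r+1}_{\Pi'}$. At the largest node, which is less than one, $L_\Pi=0<L_{\Pi'}$. Thus $\Omega_{2r+1}(0)>0$. ∎
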